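\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage{mathpazo}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\trho}{\tilde{\rho}}
\newcommand{\tomega}{\tilde{\omega}}

\title{{\bf One-shot multi-sender decoupling, one sender at a time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the one-shot multi-sender
decoupling theorem of Chakraborty, Nema and Sen. Here $k$ senders apply
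independent Haar random unitaries to their shares of a finite dimensional
state, and a completely positive map then acts on all the shares jointly.
We regard the input state and the Choi state of the map as one positive
operator. Each sender acts locally on this operator, and the theorem
follows by iterating a single sender inequality. The decoupling error is
at most the square root of a sum of weighted collision terms, one for each
non-empty set of senders, provided the weighting matrices cover the
supports of the output and reference marginals. Every term has coefficient
one, for all $k$ and all dimensions, which improves the original constants.
For the $\delta$-truncated weighting matrices of the original statement,
and a Choi state of trace at most one, we prove the same bound with
$40\delta$ added under the square root. The original two sender statement
has $\delta$ in this place. We show that it is false for $\delta>1/4$, so
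a larger constant is unavoidable.
\end{abstract}

\section{Introduction}

{\em Decoupling} reduces the transmission of quantum information to the
destruction of correlations. Once the environment of a channel is nearly in
tensor with the reference system that purifies the message, Uhlmann's
theorem supplies a decoder. Many protocols of quantum Shannon theory arise
in this way \cite{ADHW}. A general one-shot tool for the purpose is the
{\em single sender decoupling theorem} \cite{Dupuis,DBWR}. It says that a
Haar random unitary on the system $A$ of a state $\rho^{AR}$, followed by a
completely positive (CP) map $\T^{A\to E}$, leaves $E$ nearly in tensor with
$R$ if the conditional $2$-entropies of $\rho$ and of the Choi state
$\omega$ of $\T$ have a large sum.

In a multiple access channel the system $A=A_1\cdots A_k$ is divided among
$k$ senders, who can only apply a product unitary
$U=U_1\otimes\cdots\otimes U_k$. Following earlier work of Dutil
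\cite{Dutil}, Chakraborty, Nema and Sen
\cite[Theorems 4.2 and 4.4]{CNS} gave a {\em multi-sender decoupling
theorem} for this setting and used it for simultaneous decoding. Their bound
has one entropic term for every non-empty set of senders. The proof passes
to two copies of the system and expands the twirl in $2^k$ products of swap
operators. It then inverts a $2^k\times2^k$ linear system and estimates the
resulting alternating sums case by case.

Later proofs have concentrated on smoothing. Colomer and Winter \cite{CW}
split the error into $2^k-1$ mean zero pieces by a telescoping identity,
found independently by Cheng, Gao and Berta \cite{CGB}. For a product map
$\T$ their estimate tensorises. For a general map they again invert the
linear system and bound alternating sums, which costs a factor exponential
in the number of senders \cite[Lemma 4.8]{CW}. Sen obtained fully smooth
theorems, both by telescoping \cite{Sen1} and by a flattening technique that
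uses an extra qubit per sender \cite{Sen2}.

Our contribution is a proof that needs no multipartite calculation. The
obstacle to an induction on $k$ is that $\T$ acts jointly on all the
senders. It disappears if we work with the operator $\rho\otimes\omega$.
Sender $i$ then acts on this operator by a CP map involving only $A_i$ and
its copy $A_i'$ in the Choi state. This action correlates the two tensor
factors, but it preserves positivity, and positivity is all that the single
sender inequality requires. Each application of that inequality produces
two terms, in which $A_iA_i'$ is respectively kept and traced out. After $k$
applications we arrive at
\begin{equation}\label{eq:intro}
\E\norm{\T(U\rho U^\dagger)-\omega^E\otimes\rho^R}_1\le
\Big(\sum_{\emptyset\ne S\subseteq[k]}
\norm{\trho^{A_SR}}_2^2\norm{\tomega^{A'_SE}}_2^2\Big)^{1/2}.
\end{equation}
The tildes denote conjugation by $\zeta^{-1/4}$ and $\sigma^{-1/4}$, where
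$\zeta^R$ and $\sigma^E$ are any states whose supports contain those of
$\rho^R$ and $\omega^E$. The coefficient of each term is one. In \cite{CNS}
it is $|A_2|^2/(|A_2|^2-1)$ for two senders and exceeds $2^k$ in the general
theorem. The proof of \eqref{eq:intro} uses no swap operators, no matrix
inversion and no inclusion-exclusion.

The single sender ingredients are known. The joint treatment of state and
channel is due to Cheng, Dupuis and Gao \cite{CDG}. They state our
Lemma~\ref{lem:one} as their Remark~6, crediting it to the proof of the
single sender theorem. Exact single sender second moment formulas appear in
\cite{Szehr} and, for a family of $\chi^2$-divergences, in \cite{SGG}. What
we add is the observation that this lemma can be iterated. We also prove it
from scratch by Parseval's identity, so that no work is left to a citation.

The statements printed in \cite{CNS} need a correction. Their weighting
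matrices are obtained by deleting eigenvalues of total mass up to $\delta$,
and the Cauchy-Schwarz inequality is then applied outside their support.
Appendix~\ref{app} shows that as a result Theorem~4.2 of \cite{CNS} fails
for every $\delta\in(1/4,1)$, and Theorem~4.4 for every $\delta\in(0,1)$.
The latter also omits a square root that is present in its proof. We
therefore cannot prove these statements verbatim. We prove the Schatten
$2$-norm estimates behind them for arbitrary weights, with better constants.
For the truncated weights, and $\Tr\omega\le1$, we prove \eqref{eq:intro}
with $40\delta$ added under the square root. This is the bound of
\cite[Theorem 4.2]{CNS}, for every $k$, with $\delta$ replaced by
$40\delta$ and the dimension factor removed. We do not reprove the smooth
theorems of \cite{CW,Sen1,Sen2} or the coding applications of \cite{CNS}.

\subsection{Organisation of the Paper}
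\begin{itemize}
\item Section~\ref{sec:prelims} fixes notation and proves three standard
facts.
\item Section~\ref{sec:main} treats one sender, then $k$ senders, and
finally the truncated weights.
\item Section~\ref{sec:conclusion} lists what remains open.
\item Appendix~\ref{app} contains the counterexample. No proof depends on it.
\end{itemize}

\section{Preliminaries}\label{sec:prelims}

\subsection{Notation}
Hilbert spaces are finite dimensional, $|A|$ is the dimension of $A$, and
$\pi^A:=\I^A/|A|$. We write $V\cdot M:=VMV^\dagger$ and suppress identity
factors. Superscripts on an operator indicate its marginals. Negative
powers are taken on the support. The norms $\norm{\cdot}_1$ and
$\norm{\cdot}_2$ are the Schatten norms, and logarithms are in base two.

A prime denotes a copy of a system. We put
$\ket{\Phi}^{AA'}:=|A|^{-1/2}\sum_x\ket{x}\ket{x}$ and
$\Phi:=\ket{\Phi}\bra{\Phi}$. The {\em Choi state} of a CP map
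$\T^{A\to E}$ is the positive semidefinite operator
\[
\omega^{A'E}:=\T(\Phi^{AA'})
=\frac1{|A|}\sum_{x,y}\ket{x}\bra{y}^{A'}\otimes\T(\ket{x}\bra{y}).
\]
Its trace is at most one if $\T$ is trace non-increasing. For
$S\subseteq[k]:=\{1,\dots,k\}$ we put $A_S:=\bigotimes_{i\in S}A_i$. The
space $A=A_{[k]}$ carries the product basis. The symbol $\E$ denotes the
expectation over all the Haar random unitaries present.

\subsection{Entropic Quantities}
\begin{definition}[{\cite[Definition 2.4]{CNS}}]
Let $\rho^{AR}\ge0$ and $\delta\in[0,1)$. The {\em $\delta$-truncation}
$\rho^R_\delta$ is obtained from $\rho^R$ by setting eigenvalues to zero in
increasing order, for as long as their total is at most $\delta$. Ties are
broken arbitrarily. The {\em $\delta$-tilde conditional $2$-entropy} is
\[
\tilde H_{2,\delta}(A|R)_\rho:=
-\log\norm{(\rho^R_\delta)^{-1/4}\cdot\rho^{AR}}_2^2 .
\]
\end{definition}

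\subsection{Useful Facts}

\begin{fact}[Weighted Cauchy-Schwarz]\label{fact:cs}
Let $\gamma\ge0$, and let $K,M$ be Hermitian operators, at least one of
which is supported in $\supp\gamma$. Then
\[
\Tr[KM]\le\sqrt{\Tr[\gamma K^2]}\,\norm{\gamma^{-1/4}\cdot M}_2 .
\]
In particular, $\norm{M}_1\le\norm{\gamma^{-1/4}\cdot M}_2$ if
$\supp M\subseteq\supp\gamma$ and $\Tr\gamma\le1$.
\end{fact}
\begin{proof}
Apply Cauchy-Schwarz to
$\Tr[KM]=\Tr[(\gamma^{1/4}\cdot K)(\gamma^{-1/4}\cdot M)]$, and again to get
$\norm{\gamma^{1/4}\cdot K}_2^2=\Tr[(\gamma^{1/2}K)^2]\le\Tr[\gamma K^2]$.
For the last claim, let $K$ be the sign of $M$.
\end{proof}

\begin{fact}\label{fact:pos}
If $Y^{AB}\ge0$, then $\pi^A\otimes Y^B\ge|A|^{-2}\,Y^{AB}$.
\end{fact}
\begin{proof}
The left side is the average of $W\cdot Y$ over the $|A|^2$ shift and phase
unitaries $W$ on $A$. All these terms are positive semidefinite, and one of
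them is $Y$.
\end{proof}

The last fact is Schur orthogonality for the conjugation action of the
unitary group. Let $d:=|A|\ge2$. Choose a Hermitian orthonormal basis
$e_0,\dots,e_{d^2-1}$ of the operators on $A$ with $e_0=\I/\sqrt d$, so that
the other elements are traceless. Define the real numbers
$c_{ab}:=\Tr[(U\cdot e_a)e_b]$. Note that $c_{00}=1$ and $c_{a0}=c_{0a}=0$
for $a\ge1$.

\begin{fact}\label{fact:orth}
For Haar random $U$, the variables $c_{ab}$ with $a,b\ge1$ have mean zero,
are uncorrelated, and have variance $1/(d^2-1)$.
\end{fact}
\begin{proof}
The operator $\E[U\cdot e_a]$ is traceless and commutes with every unitary,
so it is zero. Now fix $b,b'\ge1$. The bilinear form
\[
B(M,N):=\E\big[\Tr[(U\cdot M)e_b]\,\Tr[(U\cdot N)e_{b'}]\big]
\]
on Hermitian operators is unchanged when $M$ and $N$ are conjugated by the
same unitary. Using permutation matrices, we see that
$B(\ket{x}\bra{x},\ket{y}\bra{y})$ equals some $\beta$ for all $x\ne y$ and
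some $\alpha+\beta$ for all $x=y$. If $M$ is diagonal, averaging over
diagonal sign matrices fixes $M$ and replaces $N$ by its diagonal. Hence
\[
B(M,N)=\alpha\Tr[MN]+\beta\Tr[M]\Tr[N]
\]
for diagonal $M$, and so for all $M$ by invariance. Thus for $a,a'\ge1$,
$\E[c_{ab}c_{a'b'}]$ is $\alpha$ if $a=a'$ and zero otherwise. Finally,
Parseval's identity in the basis $(U\cdot e_a)_a$ gives
$(d^2-1)\alpha=\E\sum_ac_{ab}c_{ab'}=\Tr[e_be_{b'}]$.
\end{proof}

\section{The Multi-Sender Decoupling Theorem}\label{sec:main}

\subsection{A Warm-Up: One Sender}
For a unitary $U$ on a system $A$ of dimension $d$, define as in \cite{CDG}
\[
\Theta_U(Y):=d^2\bra{\Phi}^{AA'}(U\cdot Y)\ket{\Phi}^{AA'}.
\]
For any side system $Z$, this map sends positive semidefinite operators on
$AA'Z$ to positive semidefinite operators on $Z$. On product operators,
\begin{equation}\label{eq:theta}
\Theta_U(M^A\otimes N^{A'})=d\,\Tr[(U\cdot M)N^T].
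\end{equation}

\begin{lemma}\label{lem:one}
For Haar random $U$ and every $Y^{AA'Z}\ge0$,
\[
\E\Theta_U(Y)=Y^Z
\qquad\text{and}\qquad
\E\norm{\Theta_U(Y)}_2^2\le\norm{Y^Z}_2^2+\norm{Y^{AA'Z}}_2^2 .
\]
\end{lemma}
\begin{proof}
The case $d=1$ is trivial. Otherwise expand
$Y=\sum_{a,b}e_a\otimes e_b^T\otimes Y_{ab}$, so that
$\norm{Y}_2^2=\sum_{a,b}\norm{Y_{ab}}_2^2$ and $Y^Z=d\,Y_{00}$. By
\eqref{eq:theta},
\[
\Theta_U(Y)=Y^Z+d\sum_{a,b\ge1}c_{ab}Y_{ab}.
\]
Fact~\ref{fact:orth} now gives the mean, and also
\[
\E\norm{\Theta_U(Y)}_2^2
=\norm{Y^Z}_2^2+\frac{d^2}{d^2-1}\sum_{a,b\ge1}\norm{Y_{ab}}_2^2 .
\]
The terms of $Y$ with $a=0$ add up to $\pi^A\otimes Y^{A'Z}$. By
Fact~\ref{fact:pos},
\[
\sum_b\norm{Y_{0b}}_2^2=\Tr[Y(\pi^A\otimes Y^{A'Z})]\ge d^{-2}\norm{Y}_2^2 .
\]
Therefore $\sum_{a,b\ge1}\norm{Y_{ab}}_2^2\le(1-d^{-2})\norm{Y}_2^2$, which
cancels the factor $d^2/(d^2-1)$.
\end{proof}

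\subsection{The Theorem for Multiple Senders}
From now on $A=A_1\cdots A_k$ and $U=U_1\otimes\cdots\otimes U_k$, where the
$U_i$ are independent and Haar random. Let $\Theta_i$ be the map
$\Theta_{U_i}$ acting on $A_iA_i'$. Since
$\Phi^{AA'}=\bigotimes_i\Phi^{A_iA_i'}$, we have
$\Theta_U=\Theta_1\otimes\cdots\otimes\Theta_k$.

\begin{lemma}\label{lem:many}
For every system $Z$ and every $Y^{AA'Z}\ge0$,
\[
\E\Theta_U(Y)=Y^Z
\qquad\text{and}\qquad
\E\norm{\Theta_U(Y)}_2^2\le\sum_{S\subseteq[k]}\norm{Y^{A_SA_S'Z}}_2^2 .
\]
\end{lemma}
\begin{proof}
The mean is obtained by averaging over one sender after another. We prove
the inequality by induction on $k$, the case $k=1$ being
Lemma~\ref{lem:one}. Put $\Theta':=\Theta_1\otimes\cdots\otimes\Theta_{k-1}$.
The operator $\Theta'(Y)$ on $A_kA_k'Z$ is positive semidefinite and does
not depend on $U_k$. Its marginal on $Z$ is $\Theta'(\Tr_{A_kA_k'}Y)$.
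Averaging over $U_k$ first, Lemma~\ref{lem:one} gives
\[
\E\norm{\Theta_U(Y)}_2^2\le
\E\norm{\Theta'(\Tr_{A_kA_k'}Y)}_2^2+\E\norm{\Theta'(Y)}_2^2 .
\]
Apply the induction hypothesis to the first term with side system $Z$, and
to the second with side system $A_kA_k'Z$. The first yields the sets $S$
that omit $k$, and the second those that contain $k$.
\end{proof}

\begin{theorem}[$k$ sender decoupling]\label{thm:main}
Let $\rho^{AR}$ be a state and $\T^{A\to E}$ a CP map with Choi state
$\omega^{A'E}$. Let $\sigma^E,\zeta^R\ge0$ have trace at most one. Put
$\tomega:=\sigma^{-1/4}\cdot\omega$, $\trho:=\zeta^{-1/4}\cdot\rho$ and
\[
\Gamma:=\sum_{\emptyset\ne S\subseteq[k]}
\norm{\trho^{A_SR}}_2^2\norm{\tomega^{A_S'E}}_2^2 .
\]
Then
\begin{equation}\label{eq:two}
\E\norm{(\sigma\otimes\zeta)^{-1/4}\cdot
\big(\T(U\cdot\rho)-\omega^E\otimes\rho^R\big)}_2^2\le\Gamma .
\end{equation}
If moreover $\supp\omega^E\subseteq\supp\sigma$ and
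$\supp\rho^R\subseteq\supp\zeta$, then
\begin{equation}\label{eq:one}
\E\norm{\T(U\cdot\rho)-\omega^E\otimes\rho^R}_1\le\sqrt\Gamma .
\end{equation}
\end{theorem}
\begin{proof}
Write $X_U:=\T(U\cdot\rho)$, $\tau:=\omega^E\otimes\rho^R$ and
$\gamma:=\sigma\otimes\zeta$. By \eqref{eq:theta}, every operator $M$ on $A$
satisfies
\[
\Theta_U(M\otimes\omega)
=\sum_{x,y}\bra{x}(U\cdot M)\ket{y}\,\T(\ket{x}\bra{y})=\T(U\cdot M).
\]
Hence $X_U=\Theta_U(\rho\otimes\omega)$, with side system $Z=ER$, and
$\E X_U=\tau$. The weights act only on $Z$, so
$\gamma^{-1/4}\cdot X_U=\Theta_U(\trho\otimes\tomega)$.

Apply Lemma~\ref{lem:many} to $Y=\trho\otimes\tomega$. The term
$S=\emptyset$ is the squared norm of the mean of $\Theta_U(Y)$, and the other
terms add up to $\Gamma$. So the variance of $\Theta_U(Y)$ is at most
$\Gamma$, which is \eqref{eq:two}.

Under the support assumption, $X_U\ge0$ has its mean supported in
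$\supp\gamma$, so it is itself supported there almost surely. Now
\eqref{eq:one} follows from \eqref{eq:two} by Fact~\ref{fact:cs} and the
concavity of the square root.
\end{proof}

\begin{remark}\label{rem:compare}
Write $r_S:=\norm{\trho^{A_SR}}_2^2$, $w_S:=\norm{\tomega^{A_S'E}}_2^2$ and
$q_i:=|A_i|^2/(|A_i|^2-1)$, and let $A_1$ be the smallest system. The
calculations in \cite{CNS} bound the left side of \eqref{eq:two} by
$(q_2-1)r_\emptyset w_\emptyset+q_2\Gamma$ for two senders, and in general by
\begin{equation}\label{eq:cns}
(q_2\cdots q_k-1)\,r_\emptyset w_\emptyset
+q_1\cdots q_k\sum_{S\ne\emptyset}(2^kr_S+r_\emptyset)\,w_S .
\end{equation}
Both expressions are at least $\Gamma$, so both bounds follow from
\eqref{eq:two}. If the truncation deletes no non-zero eigenvalue, then
\eqref{eq:one} implies Theorem~4.2 of \cite{CNS} as printed, and Theorem~4.4
with its square root restored.
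\end{remark}

\subsection{Truncated Weighting Matrices}
A truncated weight need not cover the support of the output, so
Fact~\ref{fact:cs} no longer bounds the trace norm. The usual remedy is the
gentle measurement lemma, as in \cite[Proposition 1]{Sen2}, which adds
$O(\sqrt\delta)$ to the error. The next lemma keeps the main loss under the
square root, as the formulation in \cite{CNS} requires. It treats the
off-diagonal blocks by an operator AM-GM inequality, in the manner of
Hayashi and Nagaoka \cite{HN}.

\begin{lemma}\label{lem:trunc}
Let $X,\gamma\ge0$ with $\Tr\gamma\le1$. Let $P$ project onto $\supp\gamma$
and let $Q:=\I-P$. Put $\chi:=\norm{\gamma^{-1/4}\cdot(X-\gamma)}_2$ and
$\eta:=\Tr[QX]$. Then
\[
\norm{X-\gamma}_1\le\sqrt{\chi^2+4\eta}+3\eta .
\]
\end{lemma}
\begin{proof}
Choose a Hermitian unitary $H$ with $\norm{X-\gamma}_1=\Tr[H(X-\gamma)]$.
For $t>0$ put
\[
\lambda:=\frac1{t+2},\qquad h:=PHP,\qquad K:=h+\lambda(P-h^2).
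\]
Since $PHQHP=P-h^2$, expanding $(\lambda PH-\I)Q(\lambda HP-\I)\ge0$ gives
$PHQ+QHP\le\lambda(P-h^2)+Q/\lambda$. Together with $QHQ\le Q$, this shows
that $H\le K+(t+3)Q$. As $\Tr[H\gamma]=\Tr[h\gamma]$, we obtain
\begin{equation}\label{eq:split}
\norm{X-\gamma}_1\le\Tr[K(X-\gamma)]+\lambda\Tr[\gamma(P-h^2)]+(t+3)\eta .
\end{equation}
By Fact~\ref{fact:cs} and AM-GM, the first term is at most
$t\chi^2/4+\Tr[\gamma K^2]/t$. The second is at most $\Tr[\gamma(P-K^2)]/t$,
because every eigenvalue $x\in[-1,1]$ of $h$ satisfies
\begin{align*}
1-\big(x+\lambda(1-x^2)\big)^2
&=(1-x^2)\big(1-\lambda(1+x)\big)\big(1+\lambda(1-x)\big)\\
&\ge(1-2\lambda)(1-x^2)=t\lambda(1-x^2).
\end{align*}
So the right side of \eqref{eq:split} is at most
$t(\chi^2/4+\eta)+1/t+3\eta$. Take the infimum over $t$.
\end{proof}

\begin{theorem}[$k$ sender decoupling with truncated weights]\label{thm:trunc}
Let $\rho^{AR}$ be a state and $\T^{A\to E}$ a CP map whose Choi state
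satisfies $\Tr\omega\le1$. For every $\delta\in[0,1)$,
\[
\E\norm{\T(U\cdot\rho)-\omega^E\otimes\rho^R}_1\le
\Big(40\delta+\sum_{\emptyset\ne S\subseteq[k]}
2^{-\tilde H_{2,\delta}(A_S|R)_\rho-\tilde H_{2,\delta}(A_S'|E)_\omega}
\Big)^{1/2}.
\]
\end{theorem}
\begin{proof}
Take $\sigma=\omega^E_\delta$ and $\zeta=\rho^R_\delta$ in
Theorem~\ref{thm:main}, so that the sum above is $\Gamma$. Keep the notation
$X_U,\tau,\gamma$, and call the left side $L$. With $P,Q$ as in
Lemma~\ref{lem:trunc}, we have $\gamma=P\tau=\tau P$, and so
\[
\E\Tr[QX_U]=\Tr[Q\tau]=\norm{\tau-\gamma}_1\le2\delta .
\]
Also $\gamma^{-1/4}\cdot\gamma=\gamma^{-1/4}\cdot\tau$. Hence, for $X=X_U$,
\eqref{eq:two} says that $\E\chi^2\le\Gamma$. The lemma, concavity and the
triangle inequality give $L\le s+8\delta$, where
$s:=\sqrt{\Gamma+8\delta}$. If $L\le s$ we are done. Otherwise, since
$L\le2\Tr\tau\le2$, we have $L^2-s^2=(L-s)(L+s)\le32\delta$.
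\end{proof}

\section{Conclusion and Open Problems}\label{sec:conclusion}
The multi-sender decoupling theorem is a single sender inequality applied
$k$ times, once that inequality is stated for an arbitrary positive operator
on the input and Choi systems. The Haar measure enters only through
Fact~\ref{fact:orth}, so independent unitary $2$-designs work equally well.

We have not optimised the constant $40$ in Theorem~\ref{thm:trunc}. By
Appendix~\ref{app}, a constant valid for all $\delta\in(0,1)$ must be at
least $4$. We do not know the best value, nor whether the constant $1$
printed in \cite[Theorem 4.2]{CNS} suffices for small $\delta$.

\appendix
\section{Appendix: The Cost of Truncation}\label{app}
In the notation of Remark~\ref{rem:compare}, and with $\delta$-truncated
weights, Theorem~4.2 of \cite{CNS} asserts that the expected trace norm error
is at most $(\delta+q_2\Gamma)^{1/2}$. Theorem~4.4 asserts that it is at most
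\eqref{eq:cns}. We give a two sender counterexample to both.

Fix $\delta\in(0,1)$. Let $A_i=B_iC_i$ for $i=1,2$, with $|B_1|=|B_2|\ge2$
and $|C_1|<|C_2|$. Let $\T$ trace out $C_1C_2$, so that $E=B_1B_2$. Let $R$
be the direct sum of a copy $\hat A$ of $A$ and a line spanned by
$\ket{\bot}$, and put
\[
\rho^{AR}:=(1-\delta)\,\pi^A\otimes\ket{\bot}\bra{\bot}
+\delta\,\Phi^{A\hat A}.
\]
The first summand is already decoupled. On the second, $U$ acts as the
unitary $U^T$ on $\hat A$, which does not affect the trace norm below.
Hence for every $U$,
\[
\norm{\T(U\cdot\rho)-\omega^E\otimes\rho^R}_1
=\delta\norm{\Phi^{E\hat E}-\pi^E\otimes\pi^{\hat E}}_1
=2\delta\,(1-|E|^{-2}).
\]

Once $\delta/|A|<1-\delta$, the truncation of $\rho^R$ is
$\zeta=(1-\delta)\ket{\bot}\bra{\bot}$. Then
$\trho=\sqrt{1-\delta}\;\pi^A\otimes\ket{\bot}\bra{\bot}$, and $r_S\le1$ for
all $S$. The Choi state is $\Phi^{B_1'B_2'E}\otimes\pi^{C_1'C_2'}$, and every
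non-zero eigenvalue of $\sigma$ equals $1/|E|$. Therefore
\[
w_S\le|E|\,\norm{\omega^{A_S'E}}_2^2=\frac{|B_S|}{|C_S|}.
\]
Now let $|C_1|,|C_2|\to\infty$ with $E$ fixed. Both $\Gamma$ and
\eqref{eq:cns} tend to zero, while the error does not change. So Theorem~4.4
of \cite{CNS} fails for every $\delta\in(0,1)$, with or without a square
root. The bound of Theorem~4.2 tends to $\sqrt\delta$, which is smaller than
$2\delta(1-|E|^{-2})$ when $\delta>1/4$ and $|E|$ is large. Finally, letting
$|E|\to\infty$ and $\delta\to1$ shows that no constant smaller than $4$ can
replace $40$ in Theorem~\ref{thm:trunc}.

\end{document}
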